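# Finding the Peak of Substring Amplification in Compressed Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V(f)$ be the number of different substrings which occur exactly $f$ times in given strings of total length $n$. Substring amplification discovers a template by locating the *maximal peak*, the frequency $f$ with the largest ratio $fV(f)/((f-1)V(f-1))$. We call this ratio the *height* and ignore zero denominators. We ask whether the peak can be found without decompression when the input is a grammar of size $g$. We show that any single value $V(f)$ can be computed in $\tilde O(g)$ time, and that a maximal peak of height $h$ can be found in $\tilde O(gn/\sqrt h)$ time. Under the Strong Exponential Time Hypothesis the exponent is optimal: for any $0<\alpha<2$ and $\varepsilon>0$, a peak of height $n^\alpha$ cannot be detected in $g^{O(1)}n^{1-\alpha/2-\varepsilon}$ time. Moreover, it is NP-hard to distinguish maximal height at least $n^{2-\varepsilon}$ from maximal height at most $n^\varepsilon$, and it is #P-complete to count the different frequencies. These lower bounds hold for a single string over four letters.

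## 1 Introduction

Files generated from a few templates repeat the same material many times. This makes it possible to discover the templates, and it also makes the files compress well. A grammar with $g$ rules may describe strings whose total length $n$ is exponential in $g$, so even a linear time algorithm can be slow compared with the size of the stored data.

Ikeda, Yamada and Hirokawa [6] introduced *substring amplification* for template discovery. Let $V(f)$ be the number of different substrings occurring exactly $f$ times, and let $F(f)=fV(f)$. A long constant string shared by $f$ files has quadratically many substrings, and these make $F$ jump at $f$. Their algorithm computes $F$ from a suffix tree in $O(n)$ time and selects the frequency maximizing $G(f)=F(f)/F(f-1)$. For inputs made by union and iteration of patterns, they suggest selecting frequencies by a threshold on $G$. In this paper, we ask whether these peaks can be found directly from the compressed input.

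First, we review what is known. The function $V$ can be read from the substring equivalence classes of Blumer et al. [3], which can be enumerated in $O(n)$ time [13]. Their representatives, the maximal repeats, can be enumerated in compressed space, but still in $O(n)$ time [12, 14]. There may be $\Omega(n)$ of them even when $g=O(\log n)$. Frequencies of the substrings of one fixed length $q$ can be computed in $O(qg)$ time [5]. Kempa [9] finds the longest substring occurring at least $f$ times, for constant $f$, in $O(n/\log_\sigma n)+\tilde O(r)$ time, where $\sigma$ is the alphabet size and $r$ is the number of runs in the Burrows–Wheeler transform. Here $\tilde O$ hides factors polylogarithmic in $n$. Kempa and Kociumaka [10, 11] proved $r=\tilde O(g)$ and constructed a compressed suffix array in $\tilde O(g)$ time.

Next, we turn to lower bounds. Abboud et al. [1] showed for several problems that decompressing and then solving is conditionally optimal. De and Kempa [4] gave conditional lower bounds for queries on the frequencies of letters in a range. Neither work concerns $V$. To our knowledge, its complexity on compressed input has not been studied.

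We find that evaluating $V$ is easy and locating its peak is hard. For any $f$, however large, we compute $V(f)$ and the maximal substrings of frequency $f$ in $\tilde O(g)$ time (Theorem 1). A high peak can occur only at a low frequency. This gives an algorithm which finds a maximal peak of height $h$ in $\tilde O(gn/\sqrt h)$ time (Theorem 2).

Our main result is that the factor $n/\sqrt h$ is optimal under the Strong Exponential Time Hypothesis (SETH). This holds for every height $h=n^\alpha$ with $0<\alpha<2$, even if an arbitrary polynomial factor in $g$ is allowed (Theorem 3). In particular, under SETH the linear time of [6] cannot be improved to $g^{O(1)}n^{1-\varepsilon}$. We also prove that the maximal height is NP-hard to approximate within $n^{2-\varepsilon}$, although it never exceeds $n^2$ (Theorem 4), and that counting the different frequencies is #P-complete (Theorem 5). Finally, it is coNP-complete to decide whether the maximal peak of a compressed sample generated by one pattern lies at the number of strings (Theorem 6). These are worst-case results, and they make no power-law assumption on the input.

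The algorithms use the index of [11] as a black box. The lower bounds start from the encoding of truth assignments by residues, due to Stockmeyer and Meyer [17]. The new ingredient is a compressible string in which any given union of residue classes appears in the graph of $V$, with a prescribed amplification, and in which no other substrings produce a high peak.

## 2 Preliminaries

### 2.1 Samples and Grammars

A *sample* $S$ is a finite nonempty set of nonempty strings. Its total length is denoted by $n$. A single string is regarded as a sample with one element. The *frequency* of a nonempty string is its number of occurrences in the members of $S$, where occurrences may overlap. A string is *$f$-frequent* if its frequency is at least $f$. It is *maximal $f$-frequent* if, in addition, it is not a proper substring of an $f$-frequent string. We write $x^\infty$ for $xxx\cdots$.

A *straight-line program* (SLP) is an acyclic grammar in which every nonterminal has one rule, of the form $X\to a$ or $X\to X'X''$. An SLP for $S$ has one designated nonterminal deriving each member of $S$, and has no unused rules. Its size $g$ is the number of rules. A power $x^j$ needs $O(\log j)$ rules in addition to those for $x$.

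Running times refer to a word RAM with $\Omega(\log n)$-bit words. Since $n\le g2^g$, time $\tilde O(g)$ is polynomial in the input size. SETH [7] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time.

### 2.2 Suffix Array

Let $T[1..n]$ be a string whose last letter is unique and smallest. $\mathit{SA}[k]$ is the starting position of the $k$th suffix in lexicographic order, and $\mathit{ISA}$ is the inverse permutation. The indices $k$ whose suffixes begin with a given string form the *interval* of that string. Its size is the frequency.

Let $\mathit{BWT}[k]=T[\mathit{SA}[k]-1]$, where $T[0]=T[n]$. An index $k$ is a *head* if $k=1$ or $\mathit{BWT}[k]\ne\mathit{BWT}[k-1]$. The number of heads is $r$. Let $\mathit{LCE}(i,j)$ be the length of the longest common prefix of the suffixes starting at $i$ and $j$. We put $\mathit{PLCP}[\mathit{SA}[k]]=\mathit{LCE}(\mathit{SA}[k],\mathit{SA}[k-1])$ for $k>1$, and $\mathit{PLCP}[\mathit{SA}[1]]=0$.

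We use the following known results.

**Proposition 1.** *Let $T$ be given by an SLP of size $g$.*

1. *In $\tilde O(g)$ time, one can compute an SLP for $T$ of size $O(g\log n)$ and depth $O(\log n)$, and an LZ77-like parsing of $T$ with $O(g)$ phrases* [16].
2. *From this parsing, one can deterministically build in $\tilde O(g)$ time an index which returns $T[i]$, $\mathit{SA}[k]$, $\mathit{ISA}[i]$ and $\mathit{LCE}(i,j)$ in polylogarithmic time* [11, Proposition 2.3 and Theorems 1.1, 5.24, 5.25].
3. *$r=O(g\log^2 n)$* [10, Theorem 3.2].
4. *If $\mathit{ISA}[i]$ is not a head, then $\mathit{PLCP}[i]=\mathit{PLCP}[i-1]-1$* [8].

## 3 Peak Discovery Problem

In this section, we formulate the problem and bound the height of a peak.

Let $V(f)$ be the number of different nonempty strings of frequency $f$ in $S$. We write $V_S$ when the sample must be specified. Let $\Delta$ be the number of $f\ge1$ with $V(f)>0$. For $f\ge2$, the *height* at $f$ is
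$$G(f)=\frac{fV(f)}{(f-1)V(f-1)} .$$
The case $V(f-1)=0$ is not specified in [6], and we put $G(f)=0$ there. The lower bounds of Theorems 3 and 4 do not depend on this choice, because in their instances $V$ is positive up to the largest frequency.

**Definition 1 (Peak discovery problem).** *Given an SLP for a sample, find a frequency $f$ which attains the maximal height $G^*=\max_{f\geq 2} G(f)$. In the threshold version, a number $h$ with $1\le h\le n^2$ is also given, and all $f$ with $G(f)\ge h$ must be listed.*

The next lemma uses the familiar fact that sets of occurrences are nested or disjoint [3].

**Lemma 1.** *For any sample, $V(f)\le\lfloor n/f\rfloor^2$. Hence $G(f)\le n^2/(f(f-1))$.*

*Proof.* Number the positions of the sample from $1$ to $n$. For a string $w$ of frequency $f$, let $B(w)$ and $E(w)$ be the sets of positions where its occurrences begin and end. If $w$ and $w'$ have frequency $f$ and $B(w)$ meets $B(w')$, then one string is a prefix of the other. The two sets are then nested and have the same size, so they are equal. Thus there are at most $\lfloor n/f\rfloor$ different sets $B(w)$. The same holds for $E(w)$. The pair $(\min B(w),\min E(w))$ determines $w$, which proves the first bound. The second follows since a nonzero $V(f-1)$ is at least $1$. ∎

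*Example 1.* Let $u$ consist of $p$ different letters. In $u^{f+1}$, every substring which begins in the first copy of $u$ and ends in the second has frequency $f$. Thus $V(f)\ge p^2=(n/(f+1))^2$, and the bound on $V$ is nearly attained.

## 4 Peak Discovery without Decompression

In this section, we show how to evaluate $V$ at one frequency, and then present an algorithm for the peak discovery problem.

Let $S=\{s_1,\dots,s_\ell\}$, and let $T=s_1\$_1\cdots s_\ell\$_\ell$ with different new letters $\$_i$, the last of which is smallest. Since $\ell\le g$, the string $T$ has an SLP of size $O(g)$. A substring containing a separator occurs once, and the number of such substrings is
$$\binom{|T|+1}{2}-\sum_i\binom{|s_i|+1}{2}. \tag{1}$$
All other strings have the same frequency in $T$ as in $S$. So it suffices to treat $T$.

First, we collect some routine consequences of Proposition 1.

**Lemma 2.** *In $\tilde O(g)$ time, we can compute all heads and the number of different substrings of $T$. After this, the interval of any fragment $T[i..j]$ can be found in polylogarithmic time.*

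*Proof.* Build the index. The interval of $T[i..j]$ is found by binary search on both sides of $\mathit{ISA}[i]$, using $\mathit{SA}$ and $\mathit{LCE}$.

Let $\mathit{LF}(k)=\mathit{ISA}[\mathit{SA}[k]-1]$, with position $0$ read as $|T|$. This map sends consecutive occurrences of a letter in $\mathit{BWT}$ to consecutive integers. Hence $\mathit{BWT}[k..k']$ is constant if and only if $\mathit{BWT}[k]=\mathit{BWT}[k']$ and $\mathit{LF}(k')-\mathit{LF}(k)=k'-k$. Each head is therefore found from the previous one by binary search, and there are $\tilde O(g)$ heads.

The number of different nonempty substrings is $\binom{|T|+1}{2}-\sum_i\mathit{PLCP}[i]$. Sort the positions $\mathit{SA}[k]$ of the heads, which include position $1$, and compute $\mathit{PLCP}$ there. By Proposition 1(4), the sum splits into $r$ arithmetic progressions. ∎

Next, we show that there are few maximal frequent strings, whatever the threshold is. Related bounds for repeats, that is, for $f=2$, appear in [2, 12].

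**Lemma 3.** *Let $f\ge2$. For a head $k$, let $w_k$ be the longest $f$-frequent prefix of the suffix starting at $\mathit{SA}[k]$, if there is one. Every maximal $f$-frequent string is one of the strings $w_k$.*

*Proof.* Let $w$ be maximal $f$-frequent. Suppose that $\mathit{BWT}$ equals one letter $a$ throughout the interval of $w$. The interval has at least two elements, so $a$ is not the last letter of $T$. Then $aw$ has the same frequency as $w$, a contradiction. Thus the interval contains a head $k$. The suffix starting at $\mathit{SA}[k]$ begins with $w$, and by maximality no longer prefix of it is $f$-frequent. ∎

**Theorem 1.** *Given an SLP of size $g$ for a sample and an integer $f\ge1$, we can compute $V(f)$ deterministically in $\tilde O(g)$ time. For $f\ge2$, the same time suffices to list all maximal $f$-frequent strings, as pairs of positions, together with their frequencies.*

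*Proof.* Let $W(f)$ be the number of $f$-frequent strings, so that $V(f)=W(f)-W(f+1)$. Lemma 2 and (1) give $W(1)$.

Let $f\ge2$. We find each $w_k$ by binary search on its length. We remove duplicates by comparing intervals and lengths. If no string remains, then $W(f)=0$. Otherwise, we concatenate the remaining strings into a string $U$, putting a different new separator after each one.

Every $f$-frequent string is contained in a maximal one, and every substring of an $f$-frequent string is $f$-frequent. By Lemma 3, the $f$-frequent strings are therefore exactly the substrings of $U$ without separators.

In an SLP of depth $O(\log n)$, each fragment of $T$ is a concatenation of $O(\log n)$ nonterminals, found by walking down from the root. Hence we obtain an SLP of size $\tilde O(g)$ for $U$, and $|U|=O(n^2)$. We apply Lemma 2 to $U$ and subtract the substrings containing separators as in (1). This gives $W(f)$.

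Finally, a listed string is maximal if and only if it is not a substring of another listed string. This holds if and only if it occurs once in $U$, which we test with the index of $U$. Its frequency in $S$ is given by the index of $T$. ∎

The listed strings whose frequency is exactly $f$ are the maximal strings of frequency $f$. They are the candidates for the template. Moreover, the smallest frequency in the list is the smallest $f'\ge f$ with $V(f')>0$. Indeed, a string of frequency $f'\geq f$ extends to a maximal $f$-frequent string, whose frequency lies between $f$ and $f'$. We denote this smallest frequency by `Next(f)`. It is undefined when the list is empty.

The algorithm is shown in Fig. 1. It visits the frequencies in increasing order and stops when Lemma 1 excludes a higher peak.

```
function MaxPeak (var P: SLP): frequency
  begin
    best := 0;  peak := 2;  f := Next(2);
    while (f is defined) and (best * f * (f-1) < n * n) do
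      if G(f) > best then      {evaluate V(f) and V(f-1)}
        best := G(f);  peak := f;
      end;
      f := Next(f+1);
    end;
    return(peak);
  end;
```

**Fig. 1.** Peak discovery on a compressed sample

**Theorem 2.** *`MaxPeak` solves the peak discovery problem in $\tilde O(g\cdot\min\{\Delta,\,n/\sqrt{G^*}\})$ time, where the minimum is $\Delta$ if $G^*=0$. The threshold version can be solved in $\tilde O(g\cdot\min\{\Delta,\,n/\sqrt h\})$ time.*

*Proof.* Each round takes $\tilde O(g)$ time by Theorem 1, and there are at most $\Delta$ rounds. This settles the case $G^*=0$.

Otherwise, let $f^*$ be the least frequency attaining $G^*$. When the loop condition is tested at $f\le f^*$, Lemma 1 gives
$$\texttt{best}<G^*\le \frac{n^2}{f^*(f^*-1)}\le\frac{n^2}{f(f-1)} .$$
So the loop reaches $f^*$, and $\texttt{best}=G^*$ from then on. Every processed $f$ thus satisfies $f(f-1)\le n^2/G^*$, and there are at most $n/\sqrt{G^*}$ such $f\ge2$.

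For the threshold version, we test in the same way all occurring frequencies with $f(f-1)\le n^2/h$. ∎

Every frequency $f\ge2$ is the frequency of a maximal repeat of $T$. Pape-Lange [15, Theorem 2] showed that a string with $z$ LZ77 phrases and no $q$th power has $O(qz^2\log n)$ maximal repeats. So `MaxPeak` takes $\tilde O(qg^3)$ time on samples without $q$th powers. Hard instances must therefore contain long iterations, and we construct such instances next.

## 5 Lower Bounds

In this section, we show that the bound $n/\sqrt h$ is optimal under SETH, and then derive the other hardness results.

The idea can be seen in the string $a^{K+c}\#(a^K\#)^{d-1}$. For $1\le j\le K$, the substring $a^j$ occurs $c+d(K-j+1)$ times, so these frequencies run through a residue class modulo $d$. A concatenation of such strings draws a union of residue classes in the graph of $V$. An integer missed by all classes gives a small denominator in $G$. We have to amplify the classes at the rate permitted by Lemma 1, and to control all other substrings.

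### 5.1 Residue Classes

Given a list of classes $c_i \bmod d_i$ with $0\le c_i<d_i$, we call an integer *covered* if it belongs to one of them. The following lemma is the reduction of [17], with the variables taken in groups.

**Lemma 4.** *Let $\varphi$ be a $k$-CNF formula with $tb$ variables and $\kappa$ clauses. Let $P_1,\dots,P_t$ be different primes with $2^b<P_j\le P$. Put $M=P_1\cdots P_t$ and $D=P^k$. In time polynomial in $t+\kappa+D$, we can list $m$ residue classes, where $1\le m\le(t+\kappa)D$, whose moduli divide $M$ and are at most $D$. The number of uncovered residues modulo $M$ equals the number of satisfying assignments of $\varphi$.*

*Proof.* Divide the variables into $t$ groups of size $b$. For each $j$, list the classes $c\bmod P_j$ with $2^b\le c<P_j$. By the Chinese remainder theorem, the remaining residues $y$ modulo $M$ correspond bijectively to assignments: the bits of $y\bmod P_j$ give the values of group $j$.

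A clause involves at most $k$ groups. Let $d$ be the product of their primes. List all classes modulo $d$ which encode values of these groups falsifying the clause. The residues still uncovered are exactly the satisfying assignments. ∎

### 5.2 Union of Iterated Strings

First, we show that one short period contributes little to each value of $V$.

**Lemma 5.** *Let $Y$ and $x$ be nonempty strings and $f\ge1$. At most $|x|^2$ substrings of $x^\infty$ have frequency $f$ in $Y$.*

*Proof.* For each substring of $x^\infty$, choose a starting position in $[1,|x|]$. Classify the substrings by this position and by their length modulo $|x|$. Let $w$ and $w'$ be in the same class, occur in $Y$, and satisfy $|w|<|w'|$. Then $w$ is both a prefix and a suffix of $w'$. Every occurrence of $w'$ begins with an occurrence of $w$, but none begins with the last occurrence of $w$. Hence their frequencies differ. ∎

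**Definition 2.** *For integers $i,p_i,K_i,d_i\ge1$ and $0\le c_i<d_i$, let*
$$x_i=0^i1,\qquad u_i=x_i^{p_i}\,1\,x_i^{p_i},\qquad C_i=u_i^{K_i+c_i}\#\,(u_i^{K_i}\#)^{d_i-1}.$$
*We call $C_i$ a* comb. *Its* teeth *are the positive integers of the form $c_i+d_ij$ with $0\le j\le K_i$.*

**Lemma 6.** *Let $Y=C_1\cdots C_\mu$ and $\beta=2\mu(\mu+1)^2$. Let $I(f)$ be the set of $i$ such that $f$ is a tooth of $C_i$.*

1. *For every $f\ge1$, $V_Y(f)\ge\sum_{i\in I(f)}p_i^2$.*
2. *If $f>\sum_i d_i$, then $V_Y(f)\le\beta+\sum_{i\in I(f)}|u_i|^2$.*
3. *If $f>\sum_i d_i$, $I(f)=\emptyset$, and $f<c_i+d_i(K_i-1)$ for all $i$, then $V_Y(f)=0$.*

*Proof.* A substring containing $\#$ has frequency at most $\sum_i d_i$. Every other substring of $Y$ is a substring of some $u_i^\infty$. We call a substring of $u_i^\infty$ *$i$-marked* if it contains both $11$ and $10^i1$, and *$i$-plain* otherwise.

(1) First, we consider an $i$-marked string $w$. Since it contains $10^i1$, it occurs in no comb other than $C_i$. The string $11$ occurs exactly once per period of $u_i^\infty$. So the occurrences of $w$ in $u_i^\infty$ start exactly at $s,s+|u_i|,s+2|u_i|,\dots$ for one $s\in[1,|u_i|]$.

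Suppose that the first of them ends in the $(\tau+1)$th copy of $u_i$. Then $w$ occurs $\max\{0,J-\tau\}$ times in $u_i^J$. If $\tau\le K_i$, its frequency in $Y$ is
$$(K_i+c_i-\tau)+(d_i-1)(K_i-\tau)=c_i+d_i(K_i-\tau).$$
If $\tau>K_i$, its frequency is less than $d_i$.

For each $\tau\ge0$, there are at most $|u_i|^2$ such strings, since each is determined by its two endpoints. There are also at least $p_i^2$. Indeed, start in the first $p_i$ positions of the first copy and end in the last $p_i$ positions of the $(\tau+1)$th copy. The resulting string contains $110^i1$, which occupies positions $(i+1)p_i$ through $(i+1)(p_i+1)+1$ of $u_i$. Different choices give different strings, because a marked string determines $s$. This proves the first claim.

(2) Next, we consider an $i$-plain string $w$. If $w$ does not contain $11$, it is a substring of $1x_i^{2p_i}$, and hence of $x_i^\infty$. By Lemma 5, at most $(i+1)^2$ such strings have frequency $f$. If $w$ contains $11$ but not $10^i1$, then $w=0^a110^{a'}$ with $0\le a,a'\le i$, which leaves $(i+1)^2$ possibilities. Thus, over all $i$, at most $\beta$ plain strings have frequency $f$. Together with (1), this proves the second claim.

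In both cases, $w$ is a substring of $u_i^2$. So it occurs at least $J-1$ times in $u_i^J$, and at least $c_i+d_i(K_i-1)$ times in $Y$. This proves the third claim. ∎

Now we define the hard string. Take $m\ge1$ classes $c_i\bmod d_i$ whose moduli divide $M$ and are at most $D$, where $D\ge2$. Take also an integer $p\ge1$. Put
$$\lambda=mD,\qquad L=\lambda+1,\qquad H=L+M+2D .$$

For $i\le m$, let $C_i$ have the given $c_i$ and $d_i$, with $p_i=p$ and $K_i=\lfloor(H-c_i)/d_i\rfloor$. Its teeth are the members of the $i$th class in $[1,H]$. Let $Y_0=C_1\cdots C_m$ and $n_0=|Y_0|$.

Let $C_{m+1}$ have $d_{m+1}=1$, $c_{m+1}=0$, $K_{m+1}=L$ and $p_{m+1}=n_0$. Its teeth are $1,\dots,L$. It serves to hide the low frequencies, where Lemma 6(2) does not apply. Finally, with a fourth letter $\mathtt 2$, let
$$Y=Y_0C_{m+1},\qquad T=Y\,\mathtt 2^{|Y|},\qquad n=|T| .$$

**Lemma 7.** *The string $T$ has an SLP of size $O(m\log n)$, computable in time polynomial in $m$ and $\log n$. We have $pM\le n=O(\lambda^5pM)$, and $V_T(f)>0$ exactly for $1\le f\le|Y|$. Moreover, the following hold, with absolute constants.*

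1. *If every integer is covered, then $G^*=O(\lambda^4)$.*
2. *Otherwise, there is an $f>L+1$ with $V_T(f)\ge p^2$ and $1\le V_T(f-1)=O(\lambda^3)$. Hence $G^*=\Omega(p^2/\lambda^3)$.*

*Proof.* Each comb needs $O(\log n)$ rules. For $i\le m$, we have $|u_i|\le5mp$ and $|C_i|=(c_i+d_iK_i)|u_i|+d_i$, where $M<c_i+d_iK_i\le H\le5\lambda M$. Thus $pM\le n_0=O(\lambda^3pM)$. Also $|C_{m+1}|=L(2(m+2)n_0+1)+1$, so
$$n=O(\lambda^2n_0). \tag{2}$$

A substring crossing the end of $Y$ occurs once, and the powers of $\mathtt 2$ have frequencies $1,\dots,|Y|$. Hence $V_T(f)=V_Y(f)+1$ for $2\le f\le|Y|$, $V_T(1)\ge V_Y(1)+1$, and $V_T(f)=0$ for $f>|Y|$. We apply Lemma 6 to $Y$, noting that $\sum_i d_i\le L$ and $\beta=O(\lambda^3)$.

(1) Suppose that every integer is covered. There are three ranges.

- If $2\le f\le L+1$, then $f-1$ is a tooth of $C_{m+1}$. So $V_T(f-1)\ge n_0^2$, and $G(f)\le2n^2/n_0^2=O(\lambda^4)$ by (2).
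- If $L+1<f\le H$, then $f-1$ is a tooth of some $C_i$ with $i\le m$. So $V_T(f-1)\ge p^2$, while $V_T(f)\le\beta+1+m(5mp)^2$. Thus $G(f)=O(\lambda^3)$.
- If $f>H$, then $f$ is not a tooth. So $V_T(f)\le\beta+1$, and $G(f)=O(\lambda^3)$.

(2) Suppose that some integer is uncovered. Since all moduli divide $M$, there is an uncovered $y$ with $L<y\le L+M$. Let $f$ be the least covered integer greater than $y$. Then $f\le y+D\le H$, so $f$ is a tooth and $V_T(f)\ge p^2$. On the other hand, $f-1>L$ is not a tooth, so $1\le V_T(f-1)\le\beta+1$. ∎

### 5.3 Maximal Peak

By Theorem 2, a peak of height $n^\alpha$ can be detected in $\tilde O(gn^{1-\alpha/2})$ time. We now prove the matching lower bound.

**Theorem 3.** *Assume SETH. Let $0<\alpha<2$, $0<\varepsilon<\min\{\alpha,1-\alpha/2\}$ and $a\ge1$ be constants. No algorithm with running time $O(g^an^{1-\alpha/2-\varepsilon})$ distinguishes $G^*\ge n^\alpha$ from $G^*\le n^\varepsilon$, even for a single string over four letters.*

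*Proof.* Put $\gamma=\alpha/(2-\alpha)$, so that $(1+\gamma)(1-\alpha/2)=1$. Fix a rational $\theta$ with $\gamma<\theta<\gamma+\varepsilon/2$. Then
$$\eta:=2\theta-\alpha(1+\theta)=(2-\alpha)(\theta-\gamma)>0,\qquad (1+\theta)(1-\alpha/2-\varepsilon)\le1-\varepsilon/2 . \tag{3}$$

Let $\varphi$ be a $k$-CNF formula with $N$ variables and $O(N^k)$ clauses. Let $t$ be a constant to be chosen below. Put $b=\lceil N/t\rceil$, and add dummy variables to obtain $tb$ of them. By Bertrand's postulate, there is a prime $P_j$ between $2^{b+j-1}$ and $2^{b+j}$ for $j=1,\dots,t$. We find these primes by trial division. Lemma 4 with $P=2^{b+t}$ gives classes with
$$2^N\le M=O(2^N),\qquad \lambda=O(2^{3kN/t}).$$

Construct $T$ with $p=2^{\lceil\theta N\rceil}$. By Lemma 7,
$$g=O(\lambda N),\qquad 2^{(1+\theta)N}\le n=O(\lambda^52^{(1+\theta)N}).$$
The whole construction takes $2^{O(kN/t)}$ time, with an absolute constant in the exponent.

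If $\varphi$ is satisfiable, then $G^*/n^\alpha=\Omega(2^{\eta N}/\lambda^{13})$. If it is not, then $G^*/n^\varepsilon=O(\lambda^4/2^{\varepsilon N})$. By (3), the supposed algorithm runs on $T$ in time
$$O\big((\lambda N)^a\lambda^5\,2^{(1-\varepsilon/2)N}\big).$$

Choose $t$ sufficiently large in terms of $k$, $a$, $\eta$ and $\varepsilon$. Then the first ratio tends to infinity and the second tends to zero, so the algorithm decides $\varphi$ for all large $N$. The total time is $O(2^{(1-\varepsilon/3)N})$. Since $\varepsilon$ does not depend on $k$, this contradicts SETH. ∎

Given the position of the maximal peak, Theorem 1 computes its height. Letting $\alpha$ be small, we conclude that under SETH the peak discovery problem cannot be solved in $g^{O(1)}n^{1-\varepsilon}$ time for any $\varepsilon>0$.

In the remaining proofs, we apply Lemma 4 to a 3-CNF formula with $N$ variables, taking $b=1$, $t=N$ and the first $N$ odd primes. Then $\lambda$ and $\log M$ are polynomial in $N$, while $\lambda\ge N$ and $M\ge2^N$. We call these the *small classes* of the formula.

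**Theorem 4.** *Given an SLP and a rational $h$, deciding whether $G^*\ge h$ is NP-complete. For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $G^*\ge n^{2-\varepsilon}$ from $G^*\le n^\varepsilon$, even for a single string over four letters.*

*Proof.* A frequency $f$ with $G(f)\ge h$ is a certificate, by Theorem 1.

For hardness, take the small classes and $p=M^e$ with $e=\lceil3/\varepsilon\rceil$. The SLP for $T$ is computed in polynomial time. Since $(e+1)(2-\varepsilon)\le2e-1$, we have $n^{2-\varepsilon}=O(\lambda^{10}M^{2e-1})$. For large $N$, a satisfiable formula gives $G^*=\Omega(M^{2e}/\lambda^3)$, which exceeds $n^{2-\varepsilon}$. An unsatisfiable formula gives $G^*=O(\lambda^4)$, which is below $2^{\varepsilon N}\le n^\varepsilon$. ∎

Taking $\varepsilon/2$ in place of $\varepsilon$ shows that approximating $G^*$ within a factor $n^{2-\varepsilon}$ is NP-hard.

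### 5.4 Number of Different Frequencies

The time analysis in [6] uses the bound $\Delta=O(n)$. We show that the exact value of $\Delta$ is hard to obtain from a grammar.

**Theorem 5.** *Computing $\Delta$ from an SLP is #P-complete under Turing reductions, even for a single string over four letters.*

*Proof.* By Theorem 1, the condition $V(f)>0$ can be tested in polynomial time. So the problem is in #P.

We reduce from counting the satisfying assignments of a 3-CNF formula, which is #P-complete [18]. Take the small classes and $p=1$. For $A\ge1$, let $\Delta_A$ be the number of different frequencies in $Y_0\mathtt 2^A$. These frequencies are $1,\dots,A$ together with the frequencies in $Y_0$. Hence $\Delta_{L+M}-\Delta_L$ is the number of $f$ with $L<f\le L+M$ and $V_{Y_0}(f)=0$.

For every $i\le m$, we have $c_i+d_i(K_i-1)>H-2D=L+M$. By Lemma 6(1) and (3), an $f$ in this range satisfies $V_{Y_0}(f)=0$ if and only if it is uncovered. By Lemma 4, the difference is the number of satisfying assignments. ∎

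### 5.5 Single Template

Finally, we return to the setting of [6]. Suppose that $S$ is generated by a pattern $wx$, where $w$ is a constant string and $x$ is a variable. Substring amplification is meant to select the frequency $|S|$. Even checking whether it does so is hard.

**Theorem 6.** *Given an SLP for a sample $S$, deciding whether $G(|S|)=G^*$ is coNP-complete. This holds over a fixed alphabet, for samples of three strings generated by a pattern $wx$.*

*Proof.* A frequency $f$ with $G(f)>G(|S|)$ certifies a negative answer.

For hardness, construct $T$ from the small classes with $p=\lambda^7$, and let $n=|T|$. With four new letters, put $Q=\lambda^3n$, $w=\mathtt 3^Q\mathtt 4^Q$ and $S=\{wT,\,w\mathtt 5,\,w\mathtt 6\}$.

A substring crossing the end of $w$ occurs once. The $Q^2$ substrings of $w$ containing both letters have frequency $3$. The powers of $\mathtt 3$ and of $\mathtt 4$ add $2$ to $V$ at each of $3,6,\dots,3Q$. Thus $V_S\ge V_T$ everywhere, and
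$$V_S(2)=V_T(2),\qquad V_S(3)=V_T(3)+Q^2+2,\qquad V_S(f)\le V_T(f)+2\quad(f\ge4).$$
Since $2$ is a tooth of $C_{m+1}$, we have $n_0^2\le V_T(2)\le n^2$. Together with (2), this gives $\lambda^6\le G_S(3)=O(\lambda^{10})$.

Let $f\ge2$ and $f\ne3$. If $V_T(f-1)>0$, then $G_S(f)\le G_T(f)+4$. Otherwise $V_T(f)=0$ by Lemma 7, and $G_S(f)\le4$. So if the formula is unsatisfiable, all these heights are $O(\lambda^4)$, and for large $N$ the maximal peak is at $3$.

If the formula is satisfiable, take $f$ from Lemma 7(2). Since $f-1>L\ge3$, we have $V_S(f-1)=O(\lambda^3)$. Therefore $G_S(f)=\Omega(\lambda^{11})$, which exceeds $G_S(3)$ for large $N$. ∎

## 6 Conclusion

We studied substring amplification on grammar-compressed samples. Each value of $V$, and the template candidates at each frequency, can be computed in time nearly linear in the grammar. The difficulty lies in choosing the frequency. A peak of height $h=n^\alpha$ can be found in $\tilde O(gn/\sqrt h)$ time, and under SETH the exponent of $n$ is optimal for every $0<\alpha<2$. The obstruction is a union of long iterations, since the problem is polynomial when the exponents of all powers are polynomially bounded in $g$.

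Two questions remain. Our lower bound treats polynomial factors in $g$ as free, so it does not show whether the factor $g$ in Theorem 2 is necessary. Also, the hard strings use four letters, one of which serves only to keep the denominators of $G$ positive. We have not determined the complexity over two or three letters.
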